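# A Least-Energy Proof of the Optimality of Prototype Translated Filter Banks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dembo and Malah showed that a feasible complex uniform design problem for an FIR filter bank with specified composite response has an optimal solution whose filters are frequency translates of one prototype. Their proof averages an optimal bank, whose existence is quoted from a dissertation, and then estimates the errors of the average. We give a simpler, self-contained proof of the same theorem. Exactly one optimal bank has least coefficient energy. Moving every filter to the next channel preserves both optimality and energy, so it leaves this bank unchanged, which is the required structure. The least-norm principle used here is classical. For odd length, real even specifications, and an error norm invariant under conjugation and reflection, it also shows that the prototype of the same bank is real and has zero phase.**

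## I. Introduction

A bank of $N$ FIR filters of length $M$ is much cheaper to implement when its filters are frequency translates of one prototype, since the FFT can then be used [2]. Such a bank is called a prototype translated filter bank (PTFB). It has $M$ free coefficients rather than $NM$, so one would like to know when this restriction costs nothing. The question is not trivial when the sum of the responses is specified as well, because that specification couples the channels.

Dembo and Malah [1, Theorem 1] proved that nothing is lost for the class of complex uniform design problems (CUDP), which includes uniform min–max and weighted least-squares designs. They take an optimal bank from an existence result in [3], and replace each filter by an average of $N$ translated filters. Three estimates then control the channel errors, the overall error, and the composite error of the new bank. The last of these requires rearranging a double sum. We know of no other published proof of the theorem.

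Their method is an instance of group averaging, the usual way of exploiting symmetry in convex optimization; see [4, Theorem 3.3], [5, Appendix E.2], and [6]. The abstract version shortens the bookkeeping. It still needs an optimum to start from, an action of the whole cyclic group, the invariance of the orbit average, and Jensen's inequality for that average.

In the proof given here, no new bank is built by averaging and no errors are compared by estimates. *We break ties between optimal banks by their energy, and the bank so selected is already a PTFB.* Once the optimal banks are known to form a nonempty closed convex set, all that remains is to check two identities for a single frequency shift. Existence is proved along the way, so neither [3] nor any result of [1] is used.

The underlying principle is not ours. That the least-norm point of a closed convex set is fixed by every linear isometry preserving the set is a standard device, going back to the ergodic theorems of Birkhoff [7] and Alaoglu and Birkhoff [8]. The invariance of a unique minimizer is recalled in [6], and fixed-point arguments for the symmetry of best approximations go back to Meinardus [9]. Our contribution is to apply the principle to the theorem of [1].

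Section II states the design problem and the theorem. Section III gives two consequences for the prototype, and Section IV concludes. The proofs are collected in the Appendix.

## II. The Optimal Filter Bank of Least Energy

### A. The Design Problem

The setting is that of [1].

A) A *filter* is a function $\sum_{k\in K}a_ke^{-j2\pi kf}$ of $f\in\mathbb R$, with complex coefficients. Here $K$ is a fixed set of $M$ real tap positions; in [1], $K=\{-L,\dots,L\}$ with $L=(M-1)/2$. A *bank* $\mathbf H=(H_1,\dots,H_N)$ is identified with its coefficient vector $(a_{ik})\in\mathbb C^{NM}$. Its *energy* is the squared Euclidean length $\sum_{i,k}|a_{ik}|^2$.

B) The desired responses $D_i,D_c$ and the weights $W_i,W_c\ge0$ have period 1. The weighted errors are

$$E_i=W_i(D_i-H_i),\qquad E_c=W_c\Big(D_c-\sum_{i=1}^N H_i\Big).\tag{1}$$

C) The overall error and the composite error are

$$\epsilon=\big\|\,(\|E_1\|,\dots,\|E_N\|)\,\big\|_T,\qquad \delta_c=\|E_c\|.\tag{2}$$

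Here $\|\cdot\|$ is a norm on a space of functions containing the errors of all banks. The seminorm $\|\cdot\|_T$ on $\mathbb R_+^N$ is nondecreasing in each coordinate.

D) For a given tolerance $\eta$, a bank is *feasible* if $\delta_c\le\eta$. It is *optimal* if it minimizes $\epsilon$ among the feasible banks. The problem is called feasible if some bank is feasible. This is necessary for an optimum to exist, and is implicit in [1], where $\eta$ is taken large enough.

Write $(\tau A)(f)=A(f+1/N)$ for translation by one channel.

*Definition:* The problem is a *CUDP* if, for some real $\Delta$ and some $D_o,W_o$,

$$D_i(f)=D_o(f+\Delta+i/N),\qquad W_i(f)=W_o(f+\Delta+i/N),\tag{3a}$$

$$\tau D_c=D_c,\qquad \tau W_c=W_c,\tag{3b}$$

$$\|\tau A\|=\|A(\cdot+\Delta)\|=\|A\|\quad\text{for all }A,\tag{3c}$$

and $\|\cdot\|_T$ is invariant under cyclic shifts of the coordinates. These are conditions (7a)–(7f) of [1].

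### B. The Optimality Theorem

*Definition:* A bank is a *PTFB* with prototype filter $H_o$ if $H_i(f)=H_o(f+\Delta+i/N)$ for $i=1,\dots,N$.

*Theorem 1:* Every feasible CUDP has an optimal bank which is a PTFB. More precisely, it has exactly one optimal bank of least energy, and that bank is a PTFB.

The first sentence is Theorem 1 of [1]. See the Appendix for the proof.

*Remarks:*

1) The proof uses neither the positivity of the weights nor the invariance of $\|\cdot\|$ under translation by $\Delta$. It also works when $\|\cdot\|$ is only a seminorm, such as the maximum over a frequency grid invariant under $\tau$.

2) The proof does not require the filters to have period 1, whereas the rearrangement of the double sum in [1] does. It therefore also covers the half-integer positions $-L,\dots,L$ that arise for even $M$. That case is degenerate: the proof gives $H_N=\tau^NH_N=-H_N$, so the selected bank is zero. Even lengths are better modeled by $K=\{0,\dots,M-1\}$, to which Theorem 1 applies equally.

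3) The period of the *specifications* does matter. Take $N=2$, $K=\{\pm\frac12\}$, $\Delta=\eta=0$, unit weights, $D_c=0$, and maximum norms, and allow $D_o(f)=e^{-j\pi f}$, which has period 2. The only feasible PTFB is zero, with $\epsilon=1$. The feasible bank $H_1=-H_2=(D_1-D_2)/2$ has $\epsilon=1/\sqrt2$.

## III. The Optimal Prototype

Theorem 1 does not depend on this section. We recover here the reduced design problem of [1, Theorem 2], by the same substitution as in [1]. We also prove the zero-phase property for which [1, Section II, Remark 4] refers to [3].

*Theorem 2:* Consider a feasible CUDP in which $K$ consists of integers.

a) The problem of minimizing

$$\delta_o=\|W_o(D_o-H_o)\|\tag{4a}$$

over filters $H_o(f)=\sum_{k\in K}a_{ok}e^{-j2\pi kf}$, subject to

$$\Big\|W_c(f-\Delta)\Big(D_c(f-\Delta)-N\sum_{k\in K,\ N\mid k}a_{ok}e^{-j2\pi kf}\Big)\Big\|\le\eta,\tag{4b}$$

has a solution. Every solution is the prototype of an optimal bank.

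b) Suppose also that $K=\{-L,\dots,L\}$, that $D_o$, $W_o$, $D_c(\cdot-\Delta)$, and $W_c(\cdot-\Delta)$ are real and even, and that $\|\overline A\|=\|A(-\,\cdot)\|=\|A\|$ for all $A$. Then the prototype of the least-energy optimal bank satisfies $a_{ok}=\overline{a_{ok}}=a_{o(-k)}$.

## IV. Conclusions

The optimality of prototype translated banks for a feasible CUDP follows from two observations. The optimal banks form a nonempty closed convex set, and a shift by one channel is a linear isometry preserving that set. The point of the set nearest the origin is therefore a PTFB. Under the additional hypotheses of Theorem 2b), the same choice yields a real zero-phase prototype.

## Appendix

*Proof of Theorem 1:* We use two elementary facts.

- A closed bounded subset of a finite-dimensional normed space is compact.
- A nonempty closed convex subset of a Euclidean space has exactly one point of least length. It exists by compactness, and it is unique because the midpoint of two distinct vectors of equal length is shorter than both.

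*Step 1: The optimal banks form a nonempty closed convex set.* By (1), the tuple $\mathbf E=(E_1,\dots,E_N,E_c)$ is an affine function of the coefficients. By (2), $\epsilon$ and $\delta_c$ are seminorms of $\mathbf E$. (For $\epsilon$, apply the triangle inequality in each channel, then the monotonicity and the triangle inequality of $\|\cdot\|_T$.) Both are thus continuous convex functions of the coefficients. If $\epsilon_*$ is the infimum of $\epsilon$ over the feasible banks, the set $\{\delta_c\le\eta,\ \epsilon\le\epsilon_*\}$ of optimal banks is therefore closed and convex.

To see that it is nonempty, identify two tuples when both seminorms vanish on their difference, so that $\epsilon+\delta_c$ becomes a norm. The tuples of all banks form a finite-dimensional affine space. Those with $\delta_c\le\eta$ and $\epsilon\le\epsilon_*+1$ form a nonempty closed bounded subset of it, on which $\epsilon$ attains its minimum $\epsilon_*$.

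*Step 2: The optimal bank of least energy is a PTFB.* By Step 1 there is exactly one such bank $\mathbf H$. Move each of its filters to the next channel:

$$\mathbf H'=(\tau H_N,\ \tau H_1,\ \dots,\ \tau H_{N-1}).$$

Since $\tau$ multiplies the $k$th coefficient of a filter by $e^{-j2\pi k/N}$, $\mathbf H'$ is a bank with the same energy as $\mathbf H$. Read the index $0$ as $N$. By (3a) and periodicity, $D_i=\tau D_{i-1}$ and $W_i=\tau W_{i-1}$. Together with (3b), this shows that the errors of $\mathbf H'$ are

$$E_i'=\tau E_{i-1},\qquad E_c'=\tau E_c .$$

By (3c) and the cyclic invariance of $\|\cdot\|_T$, the two banks have the same $\epsilon$ and the same $\delta_c$. Uniqueness gives $\mathbf H'=\mathbf H$, so $H_i=\tau^iH_N$ for $i=1,\dots,N$. This is a PTFB with prototype $H_o(f)=H_N(f-\Delta)$. ∎

*Proof of Theorem 2:* a) For the PTFB with prototype $H_o$, (3a) and (3c) give $\|E_i\|=\delta_o$ for every $i$. Hence

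$$\epsilon=\|(1,\dots,1)\|_T\,\delta_o.\tag{5}$$

Summing $N$th roots of unity gives

$$\sum_{i=1}^NH_i(f-\Delta)=\sum_{i=1}^NH_o(f+i/N)=N\sum_{k\in K,\ N\mid k}a_{ok}e^{-j2\pi kf},$$

so by (3c) the left side of (4b) equals $\delta_c$. A solution of (4) therefore gives a best feasible PTFB, which is optimal among all banks by Theorem 1. Problem (4) does not involve $\|\cdot\|_T$. Applying Theorem 1 with the maximum norm as $\|\cdot\|_T$, for which $\epsilon=\delta_o$, shows that it has a solution.

b) Let $H_o$ be the prototype of the least-energy optimal bank. Replace it by $H_o(-f)$ or by $\overline{H_o(f)}$, whose coefficients are $a_{o(-k)}$ and $\overline{a_{o(-k)}}$, respectively. The functions inside the norms in (4a) and (4b) are then reflected or conjugated. Thus $\delta_o$ and $\delta_c$ are unchanged, and so is $\epsilon$, by (5). The energy of the bank is also unchanged. The uniqueness in Theorem 1 gives $a_{ok}=a_{o(-k)}=\overline{a_{o(-k)}}$ for every $k$. ∎

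## References

[1] A. Dembo and D. Malah, "The design of optimal uniform filter banks with specified composite response," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-35, no. 6, pp. 807–818, June 1987.

[2] R. E. Crochiere and L. R. Rabiner, *Multirate Digital Signal Processing*. Englewood Cliffs, NJ: Prentice-Hall, 1983.

[3] A. Dembo, "The design of digital filter arrays," D.Sc. dissertation (in Hebrew), Technion, Haifa, Israel, 1986. Cited as described in [1].

[4] K. Gatermann and P. A. Parrilo, "Symmetry groups, semidefinite programs, and sums of squares," *J. Pure Appl. Algebra*, vol. 192, pp. 95–128, 2004.

[5] M. Heinrich and D. Gross, "Robustness of magic and symmetries of the stabiliser polytope," arXiv:1807.10296, 2018.

[6] P. Orbanz, "Global optimality under amenable symmetry constraints," arXiv:2402.07613, 2024.

[7] G. Birkhoff, "The mean ergodic theorem," *Duke Math. J.*, vol. 5, pp. 19–20, 1939.

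[8] L. Alaoglu and G. Birkhoff, "General ergodic theorems," *Ann. of Math.*, vol. 41, pp. 293–309, 1940.

[9] G. Meinardus, "Invarianz bei linearen Approximationen," *Arch. Rational Mech. Anal.*, vol. 14, pp. 301–303, 1963.
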